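# Interval Censoring, Case 2: When Does the Working Hypothesis Hold?

Claude

*Autonomous unpublished manuscript*

In interval censoring case 2, an event time with distribution function $F_0$ is located only relative to two observation times $(U,V)\sim H$. Wellner (1995) showed that, when $U$ and $V$ tend to stay apart, the one-step approximation to the nonparametric maximum likelihood estimator (NPMLE) has a Chernoff limit at rate $n^{1/3}$. The "working hypothesis" asserts that the NPMLE has the same limit. Groeneboom (1996) confirmed this for strictly separated times with a smooth joint density.

We determine the designs $H$, singular ones included, for which the hypothesis is true. Assume that $F_0$ has a continuous positive density on $[0,1]$, that $V-U\ge\epsilon>0$, that the marginal densities are bounded with sum bounded away from zero, and that Wellner's function $c_2$ is continuous. Then the working hypothesis holds locally uniformly in time **if and only if $H$ gives mass $o(r)$ to squares of side $r$**, locally uniformly. Otherwise no uniformly $n^{1/3}$-consistent estimator has the predicted limit in this sense. In particular, a square integrable joint density suffices, while there is a density lying in $L^p$ for all $p<2$ under which the NPMLE has no limit distribution at a given point. The characterization extends to $k$ observation times.

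*Key words and phrases.* Asymptotic distribution, Chernoff's distribution, interval censored data, nonparametric maximum likelihood, singular designs, working hypothesis.

## 1. The Models and the Two Estimators

Let $X\sim F_0$ on $[0,1]$ be independent of observation times $0<U_1<\dots<U_k<1$ with joint law $H$, where $k\ge2$ is fixed. Put $U_0=0$ and $U_{k+1}=1$. We observe $n$ independent copies of the times and of the interval $(L,R]=(U_{j-1},U_j]$ that contains $X$. In case 2 the times are written $(U,V)$.

The NPMLE $\widehat F_n$ is any measurably chosen maximizer of $\mathbb P_n\log\{F(R)-F(L)\}$ over nondecreasing $F$ with $F(0)=0$ and $F(1)=1$. For intervals $I\subset(0,1)$ let

$$W_F(I)=\mathbb P_n\frac{1_I(R)-1_I(L)}{F(R)-F(L)},\qquad G_F(I)=\mathbb P_n\frac{1_I(R)+1_I(L)}{\{F(R)-F(L)\}^2}.$$

Form the diagram consisting of the origin and the points

$$\Big(G_{F_0}((0,T]),\ W_{F_0}((0,T])+\int_{(0,T]}F_0\,dG_{F_0}\Big),$$

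where $T$ runs through the observed endpoints in $(0,1)$. The *one-step estimator* $F_n^{(1)}$ is the left derivative of its greatest convex minorant, extended as a right-continuous step function. This is the first iterate of the iterative convex minorant algorithm started at the unknown $F_0$. The *working hypothesis* of Groeneboom and Wellner (1992) is that $\widehat F_n$ inherits the limit distribution of $F_n^{(1)}$.

We use the following assumptions.

- **(A1)** $F_0$ has a continuous, strictly positive density $f_0$ on $[0,1]$.
- **(A2)** $U_j-U_{j-1}\ge\epsilon$ for $j=2,\dots,k$ and some $\epsilon>0$.
- **(A3)** Each $U_j$ has a bounded density $h_j$, and $h_+=\sum_jh_j$ is bounded away from zero on $(0,1)$.

No joint density is assumed. Let $\mathcal F_K$ be the class of distribution functions on $[0,1]$ with density between $1/K$ and $K$. An estimator $T_n$ is *uniformly cube-root consistent* if, for every $K$,

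$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_K}\ \sup_{0<t<1}P_F\{n^{1/3}|T_n(t)-F(t)|>M\}=0 .$$

## 2. Known Limit Theory at a Fixed Point

In case 2, let $k_1,k_2$ be the marginal densities of the measure $H(du,dv)/\{F_0(v)-F_0(u)\}$, and put

$$c_2=\frac{h_1}{F_0}+k_1+k_2+\frac{h_2}{1-F_0}.$$

Let $\mathbb W$ be two-sided Brownian motion, and let $Z$ be the minimizer of $\mathbb W(x)+x^2$. The law of $Z$ is Chernoff's distribution. It is symmetric, and by Groeneboom (1989),

$$\log P(|Z|\ge x)\sim-\tfrac23x^3\qquad(x\to\infty).\tag{2.1}$$

Wellner (1995, Theorem 3.1) obtained the limit $\{4f_0(t_0)/c_2(t_0)\}^{1/3}Z$ for $n^{1/3}(F_n^{(1)}-F_0)(t_0)$. He assumed a joint density, continuity of $h_1,h_2,k_1,k_2$ at $t_0$, and a weak form of separation. He asked whether the NPMLE behaves in the same way (his Problem A), and argued for studying these estimators over as many pairs $(F_0,H)$ as possible.

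Groeneboom (1996) proved the same limit for $\widehat F_n$ under strict separation and smoothness conditions on the joint density. The difficulty is an off-diagonal term, through which errors at one observation time affect the estimate at the other. He controls it with the integral equations of smooth functional theory; see Groeneboom (2013) for an account.

Groeneboom and Jongbloed (2025) consider uniform deconvolution, which amounts to interval censoring with equally spaced times. They point out that the off-diagonal term is then of the same order as the main terms, and they conjecture a limit with a different constant. For competing risks, off-diagonal terms are known to survive in the limit (Groeneboom, Maathuis and Wellner 2008).

These results leave open which property of $H$ decides the matter.

## 3. New Limit Theory for Case 2

Add the assumption

- **(A4)** $c_2$ has a continuous version on $(0,1)$.

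The behavior to be tested, for an estimator $T_n$, is

$$n^{1/3}\{T_n(t_n)-F_0(t_n)\}\to_d\{4f_0(t_0)/c_2(t_0)\}^{1/3}Z\quad\text{whenever }t_n\to t_0\in(0,1).\tag{3.1}$$

**Theorem 3.1.** (a) Under (A2) and (A3), $\widehat F_n$ is uniformly cube-root consistent.

(b) Under (A1)–(A4), $F_n^{(1)}$ satisfies (3.1).

Thus neither the rate of the NPMLE nor the limit of the one-step estimator depends on the fine structure of $H$. Our main result shows how the limit of the NPMLE does. Write $B_r(u,v)=[u-r,u+r]\times[v-r,v+r]$.

**Theorem 3.2.** Under (A1)–(A4), the following are equivalent.

(i) For every compact $S\subset(0,1)$,
$$\sup_{u,v\in S}H(B_r(u,v))=o(r)\qquad(r\downarrow0).\tag{3.2}$$

(ii) $n^{1/3}\{\widehat F_n(t_n)-F_n^{(1)}(t_n)\}\to_p0$ whenever $t_n\to t_0\in(0,1)$.

(iii) $\widehat F_n$ satisfies (3.1).

(iv) Some uniformly cube-root consistent estimator satisfies (3.1).

Moreover, if (3.2) holds for $r=n^{-1/3}$ along a sequence of sample sizes, then (ii) and (iii) hold along that sequence.

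By (A3), the left side of (3.2) is always $O(r)$. So the condition excludes only concentration of the largest possible order, that of a measure on a curve. Failure can also be detected at a fixed point.

**Theorem 3.3.** Assume (A1)–(A3), and let $c_2$ be continuous at $t_0\in(0,1)$. Suppose that for some $s_0\in(0,1)$,

$$\limsup_{r\downarrow0}\ r^{-1}\{H(B_r(t_0,s_0))+H(B_r(s_0,t_0))\}>0 .$$

Then there is $c^*<c_2(t_0)$ such that every uniformly cube-root consistent estimator satisfies, for all large $x$,

$$\limsup_{n\to\infty}P\{n^{1/3}|T_n(t_0)-F_0(t_0)|\ge x\}\ge\exp\Big\{-\frac{c^*x^3}{6f_0(t_0)}\Big\}.$$

By (2.1), the limit in (3.1) has tail $\exp\{-(1+o(1))c_2(t_0)x^3/(6f_0(t_0))\}$. The working hypothesis therefore fails at such a point $t_0$: it predicts tails that are too light.

**Example 1 (a random lag).** Let $H(du,dv)\propto du\,\tau(dv-u)$ on $0<u<v<1$, where $\tau$ is a law on $[\epsilon,1)$ with $\tau([\epsilon,1/2))>0$. Assume (A1). Then (A2) and (A3) hold, and $c_2$ is continuous at $t$ unless $t$ or $1-t$ is an atom of $\tau$. Also $H(B_r(u,v))$ is at most a constant times $r\,\tau([v-u-2r,v-u+2r])$.

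Hence, if $\tau$ has no atoms, the working hypothesis holds everywhere, even for a singular lag such as a Cantor distribution. If $\tau$ has an atom at $d$, however small, Theorem 3.3 shows that it fails at all but countably many points of $(0,1-d)\cup(d,1)$.

**Example 2 (curves).** Assume (A1)–(A4), and let $H$ charge a Borel set of finite one-dimensional Hausdorff measure. The points $z$ of that set at which $H(B_r(z))/r\to0$ form an $H$-null set (Mattila 1995, Theorem 6.9). Since $U$ has a density, Theorem 3.3 gives failure on a set of $t_0$ of positive outer Lebesgue measure.

**Example 3 (densities).** If $H$ has a density $h\in L^2$, then $H(B_r)\le2r\|h1_{B_r}\|_2=o(r)$ uniformly. So, under (A1)–(A4), the working hypothesis holds with no smoothness of $h$.

The exponent 2 cannot be lowered. Assume (A1), and let

$$r_j=2^{-j^2},\qquad \varphi(s)=(1-|s|)_+,\qquad \varphi_j(s)=\varphi(s/r_j)-\varphi(s/r_{j+1}).$$

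Let $H$ be the equal mixture of the uniform law on $\{0<u,\ u+1/8\le v<1\}$ and the law with density

$$\frac1{r_2}\sum_{j\ge2}\frac{\varphi_j(u-1/4)\,\varphi_j(v-3/4)}{r_j-r_{j+1}} .$$

The $j$th term has $L^p$ norm $O(r_j^{2/p-1})$, so $h\in L^p$ for every $p<2$.

The marginals of the second component are tent functions. Its contribution to $k_1(u)$ is the first tent divided by $F_0(3/4)-F_0(u)$, plus a series of continuous terms of size $O(r_j)$. The same applies to $k_2$. Thus (A1)–(A4) hold, as do the hypotheses of Wellner's Theorem 3.1 at $t_0=1/4$.

Now $H(B_{r_j}(1/4,3/4))\ge r_j/(2r_2)$, so Theorem 3.3 applies at $t_0=1/4$. On the other hand, for $r\sim(r_jr_{j+1})^{1/2}$ every square $B_r$ has mass $O(r^2/r_j+r_{j+1})=o(r)$. By the last part of Theorem 3.2, the Chernoff limit holds along a subsequence of sample sizes. Consequently $n^{1/3}(\widehat F_n-F_0)(1/4)$ is tight but **has no limit distribution**.

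## 4. Interval Censoring, Case k

Let $\nu$ be the sum of the laws of the adjacent pairs $(U_{j-1},U_j)$, $j=2,\dots,k$. Define $k_1,k_2$ from $\nu$ as they were defined from $H$, and put

$$c_k=\frac{h_1}{F_0}+k_1+k_2+\frac{h_k}{1-F_0}.$$

**Theorem 4.1.** Theorems 3.1–3.3 hold in case $k$, with $H$ replaced by $\nu$ and $c_2$ by $c_k$, also in (A4).

Under (A1)–(A4), this proves Wellner's Conjectured Theorem 4.2 for the one-step estimator. It also identifies the designs for which that limit extends, locally uniformly, to the NPMLE. Only the laws of adjacent pairs matter.

## 5. Discussion and Further Problems

The criterion has a simple interpretation. The estimate at $t$ is driven by subjects seen within about $n^{-1/3}$ of $t$, and it inherits an average of the errors at their neighboring observation times. Condition (3.2) spreads those times over a growing number of windows of width $n^{-1/3}$. The errors in different windows are then asymptotically independent and centered, so they cancel. If a fixed fraction of the times falls in one window, they do not.

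The cancellation cannot be assumed for the NPMLE itself, whose errors are all coupled. The proof establishes it for a local statistic and transfers it by a contraction of exponential moments. The weighted maximum principle we use is related to the one that Geskus and Groeneboom (1996) apply to their integral equation. The lower bound is a change of measure in the manner of Bahadur (1971).

Some questions remain.

A. Does Theorem 3.2 hold under Wellner's weak separation condition in place of (A2)?

B. What is the exact criterion at a single point? Our sufficient condition concerns all squares, whereas Theorem 3.3 concerns those centered at one point with coordinate $t_0$.

C. What is the smallest admissible $c^*$ in Theorem 3.3, and does the NPMLE attain it?

## 6. Proofs for Sections 3 and 4

We work in case $k$ and write $c=c_k$. Choose $K$ so that $F_0\in\mathcal F_K$, $h_j\le K$ and $h_+\ge1/K$. Constants $C$ depend only on $k,\epsilon,K$. Through Lemma 6.4 no continuity is used, and all bounds are uniform over $F_0\in\mathcal F_K$. Put

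$$\delta=n^{-1/3},\quad \ell=\log n,\quad g=\widehat F_n-F_0,\quad p=F_0(R)-F_0(L),\quad \xi=W_{F_0},\quad c(I)=\int_Ic .$$

Call an observation *inner* if $0<L<R<1$; then $p\ge p_*=\epsilon/K$. Let $J$ be the sum of the measure $\nu(du,dv)/\{F_0(v)-F_0(u)\}$ and its mirror image in the diagonal. Direct calculation gives

$$E\xi(I)=0,\qquad nE\,\xi(I)\xi(I')=c(I\cap I')-J(I\times I'),\tag{6.1}$$

$$J(I\times[0,1])\le\min\{c(I),C|I|\},\qquad c\ge1/K,\qquad C^{-1}\le t(1-t)c(t)\le C.\tag{6.2}$$

For the last lower bound, note that $h_+=h_1$ on $(0,\epsilon)$ and $h_+=h_k$ on $(1-\epsilon,1)$.

Reversing time preserves the assumptions and turns $g(t)$ into $-g(1-t)$. It therefore suffices to prove upper bounds. We use three tools.

*Optimality.* If $0<t\le b<1$ and $\widehat F_n(t)>0$, then

$$W_{\widehat F_n}(I)\ge0\qquad\text{for } I=\{s\in(0,b]:\widehat F_n(s)\ge\widehat F_n(t)\}.\tag{6.3}$$

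Indeed, lowering $\widehat F_n$ slightly at the observed endpoints in $I$ preserves monotonicity and cannot increase the likelihood.

*Concentration.* For a bounded function $\phi(L,R)$, with probability $1-O(n^{-1})$, all rectangles $\mathcal R$ satisfy

$$|(\mathbb P_n-P)\phi1_{\mathcal R}|\le C\big\{(P\phi^21_{\mathcal R}\,\ell/n)^{1/2}+\|\phi\|_\infty\ell/n\big\}.\tag{6.4}$$

This follows from Bernstein's inequality on a grid of mesh $1/n$, because $L$ and $R$ have bounded densities on $(0,1)$. We apply (6.4) to $O(\ell)$ deterministic functions. Let $\Omega_n$ be the event on which it holds for all of them, so that $P(\Omega_n)\to1$.

*A weight.* Let $\beta=1+\gamma F_0(1-F_0)$, where $\gamma\le1/64$ will be fixed in Lemma 6.1, and put

$$\Gamma(I)=\int_{I\times[0,1]}\{\beta(t)-\beta(s)\}\,J(dt,ds).$$

The slope of $\beta$ against $F_0$ over the $j$th gap is $\gamma s_j$, where $s_j=1-F_0(U_{j-1})-F_0(U_j)$. Since $|s_j|\le1$ and $s_j-s_{j+1}\ge p_*$,

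$$\Gamma(I)=\gamma E\Big[\sum_{j=1}^k1_I(U_j)(s_j-s_{j+1})-1_I(U_1)s_1+1_I(U_k)s_{k+1}\Big]\ge\gamma\int_I(p_*h_+-h_1-h_k).\tag{6.5}$$

It follows that $\int_I\beta c-\int\beta(s)J(I,ds)\ge\gamma p_*|I|/K$. By (6.2), there is thus a constant $\theta_0<1$ with

$$\int\beta(s)\,J(I,ds)\le\theta_0\int_I\beta c .\tag{6.6}$$

Finally, let $\mathcal T=[\ell^{-5},1-\ell^{-5}]$.

**Lemma 6.1.** For large $n$, on $\Omega_n$, we have $\|g\|_\infty\le C\delta\ell^{1/3}$, and $|g|\le2\delta/\ell$ outside $\mathcal T$.

**Proof.** Let $m^*=\sup g/\beta\le1$. Suppose that $g(t)\ge m\beta(t)$ with $m\ge\delta/\ell$. For $\kappa\le1/4$, take $b=t+\kappa m/K$ in (6.3). Here $b<1$ because $m\le K(1-t)$. Monotonicity gives

$$[t,b]\subset I\subset[t-2Km^*,b],\qquad g\ge(1-2\kappa)m\beta\ \text{ on }I.$$

Hence $m^*\beta-g\le d:=2\{m^*-(1-2\kappa)m\}$ on $I$. In both applications below, $d\le p_*/4$.

Choose a power of two $x\in(m/8,m/4]$, so that $g\ge2x$ on $I$. An observation with $L=0$ and $R\in I$ contributes at most $1/(p+x)$ to $nW_{\widehat F_n}(I)$. This bound has mean $\int_Ih_1-xa_1$ and second moment at most $a_1$, where $a_1=\int_Ih_1/(F_0+x)$.

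An observation with $L\in I$ and $R=1$ has $p\ge2x$ and contributes at most $-1/(p-x)$. This bound has mean $-\int_Ih_k-xa_2$ and second moment at most $2a_2$, where $a_2=\int_Ih_k/(1-F_0-x)$.

By (6.4) and the inequality of arithmetic and geometric means, these two types together contribute to $W_{\widehat F_n}(I)$ at most

$$\int_I(h_1-h_k)-\frac m{16}\int_Iq+\frac{C\ell}{nm},\qquad q=\frac{h_1}{F_0+x}+\frac{h_k}{1-F_0}.$$

For an inner observation, put $\hat p=\widehat F_n(R)-\widehat F_n(L)$ and $z=m^*\{\beta(R)-\beta(L)\}$, so that $|z|\le\gamma m^*p$. If $L\in I$, then $\hat p\le p+z+d$. If $R\in I$, then $\hat p\ge p+z-d$. Its contribution is therefore at most

$$\{1_I(R)-1_I(L)\}\Big(\frac1p-\frac z{p^2}\Big)+C(d+\gamma^2m^*)\{1_I(L)+1_I(R)\}.$$

Over the inner observations, the first term has mean $\int_I(h_k-h_1)-m^*\Gamma(I)$, with $m^*$ treated as a constant. Applying (6.4) and adding all contributions, (6.3) yields

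$$\frac m{16}\int_Iq+m^*\Gamma(I)\le C\Big\{\frac\ell{nm}+\Big(\frac{|I|\ell}n\Big)^{1/2}+(d+\gamma^2m^*)|I|\Big\},\tag{6.7}$$

with $C$ independent of $\gamma$ and $\kappa$.

First take $m=(1-\kappa)m^*$; if this is below $\delta/\ell$, the first bound is trivial. Then $d\le6\kappa m^*$. By (6.5) and $q\ge(h_1+h_k)/2$, the left side of (6.7) is at least $\gamma p_*m^*|I|/K$. Fix $\gamma$, and then $\kappa$, so small that the last term on the right is at most half of this. Since $|I|\ge\kappa m/K$, we obtain $n(m^*)^3\le C\ell$.

Next take $m=\delta/\ell$ and $t\notin\mathcal T$. Dividing (6.7) by $m|I|$ gives $|I|^{-1}\int_Iq\le C\ell^4$. But $q\ge\ell^5/C$ on $I$, a contradiction for large $n$. ∎

Fix a small $\eta>0$. For $t\in\mathcal T$ and $b\in[t+\eta\delta,t+\delta/\eta]$, let $\mathcal I_b(t)$ consist of the intervals $I$ with $[t,b]\subset I\subset[t-\delta\ell,b]$. Let $\mathcal I(t)$ be the union of these classes, and write $a=\inf I$. Define

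$$A(I)=\frac{\xi(I)+\int_IF_0c}{c(I)} .$$

Let $\bar s$ be $s$ rounded up to a multiple of $\rho=1/\lceil\sqrt n\,\rceil$.

**Lemma 6.2.** For large $n$, on $\Omega_n$, for all such $t$ and $b$ there is $I\in\mathcal I_b(t)$ with

$$\widehat F_n(t)\le A(I)+\frac1{c(I)}\int g(\bar s)\,J(I,ds)+\frac\delta\ell .$$

**Proof.** Take $I$ from (6.3). By Lemma 6.1 it belongs to $\mathcal I_b(t)$. Observations with an endpoint in $I$ have $p\ge\ell^{-5}/C$, so Taylor expansion gives

$$0\le\xi(I)-\int_Ig\,dG_{F_0}+\int g(s)\,J_n(I,ds)+O(\delta^3\ell^{17}).$$

Here $J_n$ puts mass $1/(np^2)$ at $(L,R)$ and at $(R,L)$ for each inner observation, and has mean $J$.

On $I$ we have $g\ge\widehat F_n(t)-F_0$. By (6.4), $|G_{F_0}(I')-c(I')|\le C\delta^2\ell^9$ for all intervals $I'\subset I$. Integration by parts then gives

$$\int_Ig\,dG_{F_0}\ge\int_I\{\widehat F_n(t)-F_0\}c-C\delta^3\ell^{10}.$$

Monotonicity gives $g(s)\le g(\bar s)+K\rho$. Summing over the cells $\mathcal C$ of the $\rho$-grid, (6.4) and the Cauchy–Schwarz inequality give

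$$\sum_{\mathcal C}|(J_n-J)(I\times\mathcal C)|\le C\Big\{\Big(\frac{|I|\ell}{n\rho}\Big)^{1/2}+\frac\ell{n\rho}\Big\}\le C\delta^{5/4}\ell .$$

Therefore $\int g(s)J_n(I,ds)\le\int g(\bar s)J(I,ds)+C\delta^{9/4}\ell^2$. Divide by $c(I)\ge\eta\delta/K$. ∎

We now introduce the local statistic. For $t\in\mathcal T$, with $b$ ranging as above, put

$$Y(t)=\delta^{-1}\inf_b\sup_{I\in\mathcal I_b(t)}\{A(I)-F_0(t)+\eta(t-a)\},\qquad \zeta(t)=\sup_{I\in\mathcal I(t)}\frac{|\xi(I)|}{\delta c(I)} .$$

Outside $\mathcal T$ set $Y=\zeta=0$.

By (6.2), $c$ varies by a bounded factor on the intervals concerned. So there is a constant $\kappa_0\in(0,1/(2K)]$ with

$$\frac1{c(I)}\int_IF_0c\le F_0(b)-\kappa_0|I|.\tag{6.8}$$

From now on $\eta\le\kappa_0/2$.

**Lemma 6.3.** We have $-\zeta\le Y\le\zeta+K\eta$. For large $n$ and all $z\ge1$,

$$P\Big\{\zeta(t)>C\Big(\frac{t(1-t)z}\eta\Big)^{1/2}+\frac{Cz\delta}\eta\Big\}\le2e^{-z}.$$

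In particular, $\limsup_n\sup_tEe^{\lambda|Y(t)|}<\infty$ for every $\lambda$.

**Proof.** For the lower bound on $Y$ take $a=t$. For the upper bound take $b=t+\eta\delta$ and use (6.8).

Put $w=t(1-t)$. The intervals with $2^j\eta\delta\le|I|<2^{j+1}\eta\delta$ lie in $[t-r,t+r]$, where $r=2^{j+1}\eta\delta$. The corresponding scores form a VC-type class, with an envelope bounded by $C/w$ and of second moment at most $Cr/w$. The maximal inequality for such classes (van der Vaart and Wellner 1996, Theorem 2.14.1) and Talagrand's inequality (Bousquet 2002) give

$$\sup|\xi(I)|\le C\Big(\frac{r2^jz}{nw}\Big)^{1/2}+\frac{C2^jz}{nw}$$

outside an event of probability $e^{-2^jz}$. Divide by $\delta c(I)\ge\delta r/(Cw)$, and sum the probabilities over $j\ge0$. ∎

Next we compare $\widehat F_n$ with $Y$. Put $\theta=(1+\theta_0)/2$ and

$$D(t)=1_{\Omega_n}\frac{\{g(t)/\delta-Y(t)\}_+}{\beta(t)},\qquad Q(t)=\frac2\ell+\sup_{I\in\mathcal I(t)}\Big\{\frac{\int Y(\bar s)J(I,ds)}{c(I)}-\frac{\eta(t-a)}{2\delta}\Big\}_+ ,$$

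with $Q=2/\ell$ outside $\mathcal T$.

**Lemma 6.4.** There is a constant $N$, depending only on $\eta,k,\epsilon,K$, such that for large $n$ and all $\lambda\ge1$,

$$\sup_tEe^{\lambda D(t)}\le N^{1/(1-\theta)}\sup_tEe^{\lambda Q(t)/(1-\theta)}.\tag{6.9}$$

For each $\lambda$, the right side stays bounded as $n\to\infty$.

**Proof.** Let $t\in\mathcal T$. Enlarge $I\in\mathcal I(t)$ to the smallest interval of the form $I_{ij}=[t-i\omega\delta,t+j\omega\delta]$ with integers $i,j\ge0$. If $\omega=\omega(\eta)$ is small enough, then (6.2) and (6.6) give, for large $n$,

$$\int\beta(\bar s)\,J(I_{ij},ds)\le\theta\beta(t)c(I).$$

Let $\mu_{ij}$ be the law of $\bar s$ under the normalized measure $\beta(\bar s)J(I_{ij},ds)$. It is deterministic. Put $\pi_i=\eta\omega(i-1)_+/4$. Since $j\le1+1/(\eta\omega)$, the sum $N=\sum_{i,j}e^{-\pi_i}$ is finite.

In Lemma 6.2, use $g/\delta\le Y+\beta D$ inside the integral. Add and subtract $\eta(t-a)$, and take the infimum over $b$. As $1\le\beta\le2$, the result is

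$$D(t)\le Q(t)+\max_{i,j}\Big\{\theta\int D\,d\mu_{ij}-\pi_i\Big\}.$$

Outside $\mathcal T$ we have $D\le Q$ by Lemma 6.1.

Let $S_D=\sup_tEe^{\lambda D(t)}$ and $S_Q=\sup_tEe^{\lambda Q(t)/(1-\theta)}$. Both are finite, since $D$ and $Q$ are bounded for each $n$. For $t\in\mathcal T$, Hölder's and Jensen's inequalities give

$$Ee^{\lambda D(t)}\le\sum_{i,j}e^{-\lambda\pi_i}E\Big[e^{\lambda Q(t)}e^{\lambda\theta\int D\,d\mu_{ij}}\Big]\le N\,S_Q^{1-\theta}S_D^{\theta}.$$

Hence $S_D\le\max\{S_Q,\,NS_Q^{1-\theta}S_D^\theta\}$, which proves (6.9).

The same enlargement of intervals gives

$$Q(t)\le\frac2\ell+\max_{i,j}\Big\{2\int|Y|\,d\mu_{ij}-\pi_i\Big\}.\tag{6.10}$$

The last assertion follows from (6.10), Jensen's inequality and Lemma 6.3. ∎

**Proof of Theorem 3.1(a).** On $\Omega_n$ we have $g/\delta\le Y+2D$. Apply Lemmas 6.3 and 6.4 with $\eta$ fixed, and then reverse time. ∎

From now on assume (A1)–(A4). For $0\le\sigma\le\sqrt K$ and $1/K\le f\le K$, define

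$$y_\eta(\sigma,f)=\inf_{\eta\le b\le1/\eta}\ \sup_{a\le0}\Big\{\sigma\frac{\mathbb W(b)-\mathbb W(a)}{b-a}+f\,\frac{a+b}2-\eta a\Big\},$$

$$\bar y_\eta=\max\Big\{K\eta,\ \sup_{\sigma,f}Ey_\eta(\sigma,f)\Big\}.$$

**Lemma 6.5.** If $t_n\to t_0\in(0,1)$, then $Y(t_n)\to_d y_\eta(c(t_0)^{-1/2},f_0(t_0))$, and the means converge. As $\eta\downarrow0$, $y_\eta(\sigma,f)$ decreases to a variable distributed as $(4f\sigma^2)^{1/3}Z$, and $\bar y_\eta\to0$.

**Proof.** Consider the local process $x\mapsto\delta^{-2}\xi((t_n,t_n+x\delta])$, with the usual sign convention for $x<0$. By (6.1), its covariance converges to that of $c(t_0)^{1/2}\mathbb W$. Its summands are $O(\delta)$ and are indexed by a VC-type class. So it converges weakly on compacts (van der Vaart and Wellner 1996, Theorem 2.11.22).

By (6.8), the terms of $Y(t_n)$ with $t_n-a>M\delta$ are at most $\zeta+K/\eta-\kappa_0M/2$. Those with $a=t_n$ are at least $-\zeta$. The supremum therefore localizes, and the continuous mapping theorem applies. Lemma 6.3 gives convergence of the means.

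As $\eta\downarrow0$, $y_\eta$ decreases to the right derivative at 0 of the greatest convex minorant of $\sigma\mathbb W(x)+fx^2/2$. By the switching relation and Brownian scaling, this derivative has the law of $(4f\sigma^2)^{1/3}Z$, which has mean zero. Each $Ey_\eta$ is continuous in $(\sigma,f)$ by dominated convergence. Monotone convergence and Dini's theorem now give $\bar y_\eta\to0$. ∎

Condition (3.2) enters only in the next lemma.

**Lemma 6.6.** Let $n\to\infty$ along a sequence for which $\nu$ satisfies (3.2) with $r=\delta$. Then $\sup_tP\{Q(t)>\bar y_\eta+\alpha\}\to0$ for every $\alpha>0$.

**Proof.** It suffices to consider $t=t_n\in\mathcal T$ converging to some $t_0\in[0,1]$. By the bound leading to (6.10) and Lemma 6.3, intervals with $t-a>M\delta$ affect $Q(t)$ with arbitrarily small probability when $M$ is large. So fix $M$, and consider only $I\subset I^*=[t-M\delta,t+\delta/\eta]$. These intervals satisfy

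$$c(I)\ge\frac{\eta\delta}{Ct(1-t)} .$$

If $t_0\in\{0,1\}$, we are done, because $E\int|Y(\bar s)|J(I^*,ds)=O(\delta)$.

Otherwise let $S=[\iota,1-\iota]$ with $\iota$ small. Use $Y\le K\eta+\zeta$ outside $S$. On $S$, Lemma 6.5 gives $EY(\bar s)\le\bar y_\eta+o(1)$ uniformly. Hence

$$\int Y(\bar s)J(I,ds)\le(\bar y_\eta+o(1))c(I)+\int_{S^c}\zeta(\bar s)J(I^*,ds)+\int_S\{Y(\bar s)-EY(\bar s)\}J(I,ds).$$

By Lemma 6.3, the second term has mean at most $C_{M,\eta}\,\delta(\sqrt\iota+o(1))$. As $\iota$ is arbitrary, it remains to show that the third term is $o_p(\delta)$, uniformly in $I$.

Covering by squares and using (3.2), choose $M_n\to\infty$ so slowly that

$$\sup_{s\in S}J\big(I^*\times[s-M_n\delta,s+M_n\delta]\big)=o(\delta).\tag{6.11}$$

Take any convergent sequences $s_n,s_n'\in S$ with $|s_n-s_n'|>M_n\delta$. The local processes at $\bar s_n$ and $\bar s_n'$ are jointly asymptotically Gaussian. By (6.1), their cross-covariances are of the form $\pm\delta^{-1}J(I_1\times I_2)$ with $|I_1|,|I_2|=O(\delta)$. These tend to zero by (3.2). Thus $Y(\bar s_n)$ and $Y(\bar s_n')$ are asymptotically independent.

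By compactness and Lemma 6.3, the covariance of $Y_+(\bar s)$ and $Y_+(\bar s')$ tends to zero uniformly over $s,s'\in S$ with $|s-s'|>M_n\delta$. The same holds for the negative part $Y_-$. Together with (6.11), this shows that

$$\delta^{-1}\int_SY_\pm(\bar s)\,J([t-M\delta,t+x\delta],ds)$$

has variance tending to zero for each $x\in[-M,1/\eta]$. This function of $x$ is nondecreasing, and its mean is uniformly Lipschitz. Its difference from its mean therefore tends to zero in probability, uniformly in $x$. Taking differences finishes the proof. ∎

**Proof of Theorem 3.1(b).** Let $t=t_n\to t_0\in(0,1)$, and put

$$A_n(I)=\frac{\xi(I)+\int_IF_0\,dG_{F_0}}{G_{F_0}(I)} .$$

The max–min formula for isotonic regression gives $F_n^{(1)}(t)\le\sup_{a\le t}A_n([a,b])$ for every $b\ge t$. On $\mathcal I(t)$ we have $A_n=A+o_p(\delta)$ uniformly, by (6.4) and integration by parts.

Now let $I=[a,b]$, with $a<t-\delta\ell$ and $b\in[t+\eta\delta,t+\delta/\eta]$. We claim that, with probability tending to one, all such intervals satisfy

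$$\xi(I)+\int_I\{F_0-F_0(t)+\delta\ell^{1/2}\}\,dG_{F_0}\le0 .$$

If $a\ge t_0/2$, then by (6.4) the integral is at most a negative constant times $|I|^2$, while $\xi(I)=O((|I|\ell/n)^{1/2})=o(|I|^2)$. If $a<t_0/2$, the integral is below a negative constant. Moreover $\sup_I|\xi(I)|\to_p0$ by the Glivenko–Cantelli theorem, since $P(1/p)=k+1$. This proves the claim.

These intervals thus have $A_n(I)\le F_0(t)-\delta\ell^{1/2}$ and are irrelevant. Arguing symmetrically from below, we obtain

$$Y^-(t_n)-o_p(1)\le\delta^{-1}(F_n^{(1)}-F_0)(t_n)\le Y(t_n)+o_p(1),\tag{6.12}$$

where $Y^-$ is the time-reversed counterpart of $Y$.

Let $n\to\infty$ and then $\eta\downarrow0$. The two bounds converge jointly to the left and right derivatives at 0 of the convex minorant in Lemma 6.5. These derivatives are ordered and have the same law, so they coincide almost surely. This proves (3.1). ∎

**Proof of Theorem 3.2, (i)⇒(ii)⇒(iii)⇒(iv).** Work along any sequence allowed in Lemma 6.6. That lemma, the moment bounds for $Q$, and (6.9) give

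$$\limsup_n\sup_tEe^{\lambda D(t)}\le N^{1/(1-\theta)}e^{\lambda\bar y_\eta/(1-\theta)}\qquad\text{for all }\lambda\ge1 .$$

Here $N$ does not depend on $\lambda$. Apply Markov's inequality and let $\lambda\to\infty$. This yields $D(t_n)\le\bar y_\eta/(1-\theta)+o_p(1)$.

Hence $g(t_n)/\delta$ satisfies the bounds in (6.12), widened by $2\bar y_\eta/(1-\theta)$. Since $\theta$ does not depend on $\eta$, letting $\eta\downarrow0$ proves (ii). Then (iii) follows from Theorem 3.1(b), and (iv) follows from (iii) and Theorem 3.1(a). ∎

**Proof of Theorem 3.3, and of (iv)⇒(i).** In both situations there are $r_m\downarrow0$, points $(t_m,s_m)\to(t_0,s_0)\in(0,1)^2$, and $\kappa>0$ such that $J(B_{r_m}(t_m,s_m))\ge2\kappa r_m$. For Theorem 3.3 we have $t_m\equiv t_0$. By (A2), $|t_0-s_0|\ge\epsilon$. After passing to a subsequence, and reversing time if necessary, we may assume

$$J([t_m,t_m+r_m]\times[s_m-r_m,s_m+r_m])\ge\kappa r_m .$$

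Write $f=f_0(t_0)$. For $0<\alpha<f$, let $\phi$ be the tent function with peak $\phi(0)=2f$, slope $1/\alpha$ on the left, and slope $-(f-\alpha)$ on the right. Let $\psi(x)=(2-|x|)_+$. Then $\phi\ge f$ on $[0,1]$ and $\psi\ge1$ on $[-1,1]$. For $0<\tau<1/(2K)$, put

$$F_m=F_0+\chi_m,\qquad \chi_m(t)=r_m\Big\{\phi\Big(\frac{t-t_m}{r_m}\Big)+\tau\psi\Big(\frac{t-s_m}{r_m}\Big)\Big\}.$$

For large $m$, all $F_m$ belong to a single class $\mathcal F_{K'}$.

Expanding the logarithm, the Kullback–Leibler divergence of one observation under $F_m$ from one under $F_0$ is

$$\mathrm{KL}_m=\frac{1+o(1)}2\Big\{\int\chi_m^2c-\iint\chi_m(t)\chi_m(s)\,J(dt,ds)\Big\}.$$

Consequently, with $C'$ independent of $\tau$ and $\alpha$,

$$\limsup_m\frac{2\,\mathrm{KL}_m}{r_m^3}\le c(t_0)\frac{(2f)^3}3\Big(\alpha+\frac1{f-\alpha}\Big)+C'\tau^2-2\kappa f\tau .$$

Choose $\tau$ so small that the last two terms have a negative sum. Then choose $\alpha$ small. We obtain $c'<c(t_0)$ such that

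$$\mathrm{KL}_m\le\frac{c'(2fr_m)^3}{6f}\qquad\text{for large }m.$$

Fix $c^*\in(c',c(t_0))$, and fix $\pi\in(c'/c^*,1)$. Let $T_n$ be uniformly cube-root consistent. There is $M$ such that, for large $n$ and $m$,

$$P_{F_m}\{T_n(t_m)\ge F_m(t_m)-M\delta\}\ge\pi .$$

Given $x$, take $n=n_m=\lceil\{(x+M)/(2fr_m)\}^3\rceil$. Then $F_m(t_m)-F_0(t_m)\ge(x+M)\delta$. So the event $E_m=\{T_n(t_m)\ge F_0(t_m)+x\delta\}$ has probability at least $\pi$ under $F_m$.

The data processing inequality gives $n\,\mathrm{KL}_m\ge-\pi\log P_{F_0}(E_m)-\log2$. Hence, for all large $x$,

$$\liminf_m\log P_{F_0}(E_m)\ge-\frac1\pi\Big\{\frac{c'(x+M)^3}{6f}+\log2\Big\}\ge-\frac{c^*x^3}{6f}.$$

This proves Theorem 3.3. By (2.1), for large $x$ it also contradicts (3.1) along a sequence with $t_{n_m}$ equal to the point $t_m$. So (iv) implies (i). ∎

All arguments were given in case $k$, so Theorem 4.1 is proved as well.
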